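# The Price of Not Knowing the Delayed Impact of Actions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandits in which a learner splits a resource among $K$ arms, and the reward of each arm is an unknown Lipschitz function of an average of past allocations. Tang, Ho and Liu obtained regret of order $T^{2/3}$ against the best fixed allocation. We compete with the optimal dynamic policy, without knowing how each arm averages its past. For arbitrary unknown, arm-specific weights on the last $m$ rounds, we achieve regret $\tilde O(K^{1/4}T^{3/4}+mK^{3/7}T^{5/7})$. We prove a matching lower bound $\Omega(K^{1/4}T^{3/4})$ for all $K\ge2$ and $m\ge12$. The minimax exponent is thus $3/4$ for every such memory length, whereas $2/3$ is attainable when the weights are known. The upper bound extends to spillovers between arms, nonlinear averages and unbounded fading memory.

## 1 Introduction

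An institution that repeatedly allocates a resource changes the population it serves [2]. Tang, Ho and Liu [1] modeled this as a bandit problem. The learner chooses a distribution over $K$ groups, an *impact function* summarizes what each group has received, and an unknown reward curve turns this summary into a payoff. The aim is to learn how to intervene when interventions have unknown long-term effects.

Their algorithm holds an allocation until its impact has settled, and it competes with the best fixed allocation. They point to the optimal dynamic policy as another benchmark, which they do not pursue. For that benchmark, waiting out the delayed impact is not enough. The learner has to find out what the impact is. For example:

- A lender may do better by concentrating credit in one community at a time. The right rotation depends on how long each community takes to benefit.
- Patrols may deter crime for days in one district and for weeks in another. Constant patrol levels reveal nothing about this difference.

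The impact is never observed. It is seen only through noise and through an unknown curve, which may be flat, non-monotone or sensitive only on a short interval. With memory $m$, the state has dimension of order $Km$. Regret bounds that use only Lipschitz continuity have exponents that tend to one with the dimension [9].

We show that the minimax regret is nevertheless of order $K^{1/4}T^{3/4}$, with the memory affecting only a lower-order term. The upper bound rests on a randomized experiment whose mean response is monotone in the impact, whatever the shape of the curve. The lower bound rests on an instance whose optimal schedules form a curved surface, near which almost nothing can be learned.

**Related work.** Dynamic benchmarks have mostly been studied with a known impact function or a parametric reward. Tallying bandits [3] use an unweighted count of recent plays. Linear and generalized linear bandits with memory [5, 6, 7] use a known link and a memory map that is known or belongs to a short list. In [8], the reward is linear in a hidden state. The closest model with both parts unknown is the weighted tallying bandit of Malik et al. [4]. They prove a lower bound exponential in $m$, and obtain positive results by assuming that repeating one arm is nearly optimal. We need no assumption on the optimal policy, because the model of [1] has fractional allocations and Lipschitz curves.

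Learning the curve from constant inputs is the idea of the phases in [1]. Cohen et al. [10] also use it to recover smooth ridge functions with nonnegative weights from point queries. With unknown signs, that problem is intractable [11]. Single-index bandits admit regret $\tilde O(T^{2/3})$ when the link has a nonzero average slope under a random design [12], which we do not assume.

We borrow the eluder dimension from [13], and our experiment is a use of the classical Frullani integral. Our lower bound combines the narrow bump of Lipschitz bandits [14], a reward hidden in a small cap as in [15], and a telescoping storage function as in [16].

## 2 Problem Setting

**Action space.** There are $K\ge2$ arms, and $\mathcal P$ is the probability simplex with vertices $e_1,\dots,e_K$. In round $t$ the learner chooses $\mathbf p(t)\in\mathcal P$. As in [1], each arm $k$ is then activated independently with probability $p_k(t)$.

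**Delayed impacts of actions.** A *window* is an element $h=(h_0,\dots,h_{m-1})$ of $\mathcal P^m$, where $h_{s,k}$ is the allocation to arm $k$ at lag $s$. The window of round $t$ is $h(t)=(\mathbf p(t),\dots,\mathbf p(t-m+1))$. Allocations before round 1 are fixed and known. The impact on arm $k$ is $f_k(t)=F_k(h(t))$, where $F_k:\mathcal P^m\to[0,1]$ is unknown. Our main case is that of *weighted averages*:
$$F_k(h)=\sum_{s=0}^{m-1}w_{k,s}h_{s,k},\qquad w_{k,s}\ge0,\quad\sum_sw_{k,s}=1.\tag{1}$$

**Rewards and regret.** An activated arm reveals a reward in $[0,1]$ with conditional mean $r_k(f_k(t))$. The curve $r_k:[0,1]\to[0,1]$ is unknown and 1-Lipschitz. Put
$$G_k(h)=h_{0,k}\,r_k(F_k(h)),\qquad U(h)=\sum_kG_k(h)\in[0,1].$$
The regret is
$$\mathrm{Reg}(T)=\sup_{\mathbf p^*(1),\dots,\mathbf p^*(T)}\ \sum_{t=1}^TU(h^*(t))-\mathbb E\sum_{t=1}^TU(h(t)),$$
where $h^*(t)$ is the window of the comparison sequence. Windows evolve deterministically, so the supremum is the value of the optimal dynamic policy. We write $L=\ln T$, and $\tilde O$ hides powers of $\ln(KmT)$.

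This benchmark can exceed the fixed one by $\Omega(T)$, even for the discounted average of [1]. Take two arms, discount factor $1/2$, and $r_1(z)=r_2(z)=(\frac16-|z-\frac23|)_+$. Alternating between the arms earns $1/6$ per round in the limit. No fixed allocation earns more than $1/9$.

### 2.1 General Impact Functions and Examples

Our algorithm uses only two properties of (1). Give each arm $k$ a known reference arm $k'\ne k$. Let $\sigma_k(c)$ be the *steady window* whose entries all equal $ce_k+(1-c)e_{k'}$. Let $h^q$ denote $h$ with its current allocation $h_0$ replaced by $(1-q)h_0+qe_k$.

**Definition 2.1.** A map $F:\mathcal P^m\to[0,1]$ is *averaging* for arm $k$ if there is $\alpha(F)\in[0,1]$ such that, for all windows $h$ and all $\lambda,c,q\in[0,1]$:

- **(A1)** $F(\lambda h+(1-\lambda)\sigma_k(c))=\lambda F(h)+(1-\lambda)c$.
- **(A2)** $F(h)\ge\alpha(F)h_{0,k}$ and $|F(h^q)-F(h)|\le\alpha(F)q$.

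The number $\alpha(F)$ is the weight of the present round. We assume that $F_k$ belongs to a known class $\mathcal F_k$ of averaging maps.

A window $h$ is *$\rho$-independent* of windows $g_1,\dots,g_n$ if some $F,F'\in\mathcal F_k$ satisfy $\sum_i(F(g_i)-F'(g_i))^2\le\rho^2$ and $|F(h)-F'(h)|>\rho$. Let $d\ge1$ bound the *eluder dimension* of the classes. That is, for every $k$ and every $\rho\ge1/T$, a sequence in which each window is $\rho$-independent of its predecessors has at most $d$ terms. A class that is linear in $n$ known features, with features and coefficients in $[0,1]$, has $d=O(n\ln(nT))$ [13]. This covers the following examples.

- **Weighted averages** (1), with $d=\tilde O(m)$.
- **Spillovers.** Here $F(h)=\sum_{s,j}v_{s,j}h_{s,j}$, where $0=v_{s,k'}\le v_{s,j}\le v_{s,k}$ and $\sum_sv_{s,k}=1$. Then $d=\tilde O(Km)$.
- **Nonlinear memory.** Here $F$ is a convex combination of the $h_{s,k}$ and of the order statistics of $h_{1,k},\dots,h_{m-1,k}$. A group may thus respond to its best, worst or median past treatment. Then $d=\tilde O(m)$.

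## 3 Overview of Main Results

**Theorem 3.1.** *For unknown weighted averages, there is an algorithm with*
$$\mathrm{Reg}(T)=\tilde O\Big(\min\big\{K^{1/4}T^{3/4}+mK^{3/7}T^{5/7},\ \ m^{7/8}K^{1/4}T^{3/4}\big\}\Big).$$
*If $m\ge12$, $K\le T$ and $T$ exceeds an absolute constant, every algorithm has regret $\Omega(K^{1/4}T^{3/4})$ on some instance.*

For fixed $m\ge12$, the bounds match in both $K$ and $T$ up to logarithms. Once $T\ge K^5m^{28}$, they match with no polynomial dependence on $m$. The theorem follows from Theorems 5.2 and 6.1.

Two comparisons, proved in Appendix D, put this rate in context. The first is a routine use of optimism, included as a baseline.

**Proposition 3.2.** *If the impact functions are known and $K\le T$, regret $\tilde O(K^{1/3}T^{2/3}+mK^{2/3}T^{1/3})$ is attainable.*

Against a fixed allocation, ignorance of the impact function does not change the exponent $2/3$ [1, Section 5.2]. Against the dynamic benchmark, it raises the exponent to $3/4$.

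The second comparison shows that fractional allocations are essential.

**Proposition 3.3.** *Let $K=2$, and let $m$ be even with $2\log_2T+4\le m\le T$. A learner that plays only vertices of $\mathcal P$ has regret $\Omega(T/m^3)$ for some weighted average, even if the curves are known.*

Logarithmic memory therefore already forces such a learner to have regret $\Omega(T/\log^3T)$.

## 4 Measuring an Unobserved Impact

Fix an arm $k$, and write $r,F,G,\sigma$ for $r_k,F_k,G_k,\sigma_k$. Fix $\epsilon\in[1/T,1/3]$ with $1/\epsilon$ an integer.

To *play* a window $h$ means to play its entries in $m$ consecutive rounds, oldest first. Let $Y$ be the reward of arm $k$ in the last of these rounds, with $Y=0$ if the arm is not activated. Then $Y$ has mean $G(h)$. If $h_{0,k}>0$, the importance-weighted reward $Y/h_{0,k}$ has mean $r(F(h))$.

All sample sizes come from Bernstein's inequality for martingales [18], in the following form. Suppose that samples lie in $[0,1/q]$ and have a common conditional mean in $[0,1]$, so that their conditional variances are at most $1/q$. For $\eta\le1$, the average of
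$$\lceil 9L/(q\eta^2)\rceil\tag{2}$$
samples is within $\eta$ of that mean with probability at least $1-2T^{-3}$. We form at most $T$ such averages. The *good event*, that all of them are accurate, has probability at least $1-2T^{-2}$.

**Steady stage.** For each $c\in\{\epsilon,2\epsilon,\dots,1\}$, hold the allocation $ce_k+(1-c)e_{k'}$. From the $m$-th round on, the impact is $c$ by (A1). Estimate $r(c)$ to accuracy $\epsilon$ using (2) with $q=c$. Clip the estimates to $[0,1]$, interpolate linearly, and extend by a constant on $[0,\epsilon]$. This takes $O(m/\epsilon+L^2\epsilon^{-3})$ rounds. On the good event, the resulting function satisfies
$$\|\hat r-r\|_\infty\le2\epsilon.\tag{3}$$

**Probes.** Suppose that the impact of a window $g$ is known to lie in a closed interval $J$. We cannot locate it by inverting $\hat r$, which need not be monotone. Instead, we fade $g$ by a random amount toward the best or the worst steady level in $J$.

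Let $c$ minimize and $c'$ maximize $\hat r$ on $J$. Put
$$D=\hat r(c')-\hat r(c),\qquad\ell=|c'-c|,\qquad\mu=\frac{\ell}{3|J|}.$$
Choose $c_0\in J$ so that $y(z)=\mu z+(1-\mu)c_0$ maps $J$ onto the middle third of the segment between $c$ and $c'$. This is possible because, as $c_0$ ranges over $J$, the image $y(J)$ ranges over all subintervals of length $\mu|J|$.

Draw $\zeta$ uniformly from $\{c,c'\}$. Independently, draw $\Lambda\in[\epsilon,1]$ with density $1/(\lambda\ln(1/\epsilon))$. The *probe* of $g$ is
$$\Pi(g)=\Lambda\big(\mu g+(1-\mu)\sigma(c_0)\big)+(1-\Lambda)\sigma(\zeta).$$
It is a convex combination of windows, so it can be played. Applying (A1) twice gives
$$\mathbb E\,r(F(\Pi(g)))=\Psi(F(g)),\qquad\text{where }\Psi(z)=\mathbb E\,r\big(\zeta+\Lambda(y(z)-\zeta)\big).$$

**Lemma 4.1 (Monotone response).** *If (3) holds and $D\ge60\epsilon$, then for every $z\in J$,*
$$\operatorname{sign}(c'-c)\,\Psi'(z)\ge\frac{D}{6L|J|}.$$

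The proof is in Appendix A. Since $F(\sigma(v))=v$, we can now locate $F(g)$ by bisection, comparing probes of $g$ with probes of steady windows. If instead $D<60\epsilon$, the location of $F(g)$ within $J$ hardly affects the reward.

## 5 Learning the Optimal Dynamic Policy

The algorithm maintains a set $V\subseteq\mathcal F_k$ of candidate impact functions. For a window $h$, let
$$J(h)=\Big[\inf_{F'\in V}F'(h),\ \sup_{F'\in V}F'(h)\Big],\qquad D(h)=\max_{J(h)}\hat r-\min_{J(h)}\hat r.$$
Call $h$ *unresolved* if $D(h)\ge60\epsilon$ and $h_{0,k}D(h)\ge\epsilon/K$.

One difficulty remains: a probe may rarely activate the arm. If $\alpha(F)$ is small, we can raise the current allocation without disturbing the impact much. If $\alpha(F)$ is large, (A2) already forces enough activation. We try both cases. Set
$$\tau=\min\{1,\sqrt{K\epsilon}\},\qquad\kappa=\frac1{4\sqrt d},\qquad M=md^{5/2}.$$

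> **Algorithm 1: Hold, Probe and Plan**
>
> For each arm $k$:
>
> 1. Run the steady stage to obtain $\hat r$.
> 2. Make a *low run*, starting from $V=\{F'\in\mathcal F_k:\alpha(F')\le\tau\}$. If $\tau<1$, also make a *high run*, starting from the rest of $\mathcal F_k$. In each run:
>    - While $V\neq\emptyset$ and some window $h$ is unresolved, estimate $F(h)$ by bisection with probes on $J(h)$. Keep only those $F'\in V$ for which $F'(h)$ is within $\kappa|J(h)|$ of the estimate.
>    - Output the model $h\mapsto h_{0,k}\hat r(\hat F(h))$ for any $\hat F\in V$. If $V$ is empty, use any $\hat F\in\mathcal F_k$.
> 3. If there are two models, test them on a window where they differ most. Call the retained model $\hat G_k$.
>
> In the remaining rounds, play a sequence that maximizes the total of $\hat U=\sum_k\hat G_k$ to within $1$.

Appendix B specifies the bisection and the test. Exploration produces a model that is accurate on every window at once.

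**Lemma 5.1.** *Let $d\le T$. Algorithm 1 spends $O(L^6\epsilon^{-3}(1+M\tau))$ rounds on each arm. On the good event, $\sup_h|\hat U(h)-U(h)|\le400\epsilon$.*

**Theorem 5.2.** *For classes of averaging impact functions with eluder dimension at most $d$, Algorithm 1 with a suitable $\epsilon$ satisfies*
$$\mathrm{Reg}(T)=\tilde O\Big(\min\big\{K^{1/4}T^{3/4}+M^{2/7}K^{3/7}T^{5/7},\ \ (MK)^{1/4}T^{3/4}\big\}\Big).$$

For weighted averages, $M=\tilde O(m^{7/2})$, which gives the upper bound in Theorem 3.1. The term $K^{1/4}T^{3/4}$ comes entirely from the steady stage. For long horizons, learning the dynamics thus costs less than learning the steady-state curves.

### 5.1 Extension to Unbounded Memory

**Corollary 5.3.** *The bound of Theorem 5.2 is still attainable if the true impacts only satisfy $|f_k(t)-F_k(h(t))|\le T^{-2}$ for all $t\ge m$ and all action sequences.*

*Proof.* Replace each observed reward by a coin flip with that mean. The algorithm uses no observation made before round $m$. Its runs in the true model and in the model $(F_k)$ can therefore be coupled to agree with probability at least $1-\sum_t T^{-2}=1-1/T$. The value of any sequence differs between the two models by at most $m+1$. Hence the regret changes by $O(m)$, which the bound absorbs whenever it is below $T$. ∎

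Suppose, for example, that each arm has unknown weights on its entire past, with total weight at most $\gamma^j$ on lags $j$ and beyond. Truncating at $m=\lceil2L/(1-\gamma)\rceil$ and renormalizing gives
$$\mathrm{Reg}(T)=\tilde O\Big(K^{1/4}T^{3/4}+\frac{K^{3/7}T^{5/7}}{1-\gamma}\Big).$$
This includes the discounted averages of [1], with a different unknown discount factor $\gamma_k\le\gamma$ for each arm.

## 6 Matching Lower Bound

Algorithm 1 learns every curve everywhere before it exploits. In ordinary Lipschitz bandits this is wasteful. Here no algorithm has a better rate.

**Theorem 6.1.** *There are absolute constants $c_1,T_0>0$ with the following property. Let $K\ge2$, $m\ge12$ and $T\ge\max\{K,T_0\}$. Every algorithm has $\mathrm{Reg}(T)\ge c_1K^{1/4}T^{3/4}$ on some instance with weighted averages and Bernoulli rewards. This holds even if a reward from every arm is observed in every round.*

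The proof, in Appendix C, has three steps.

- In Step 1, we design a known arm whose optimal schedules satisfy $p_1(t)p_1(t-6)=e/4$. They form a curved six-dimensional surface, and falling a distance $\delta$ below it costs order $\delta^2$ per round.
- In Step 2, we give another arm unknown weights and a reward bump of height and width of order $\epsilon$. The bump sits at the largest impact that the surface allows.
- In Step 3, we show that a schedule at distance $\delta$ meets the bump with probability $O(\epsilon(\delta+\epsilon)^2/K)$ over the random instance.

Detecting the bump takes about $\epsilon^{-2}$ visits. The learner must therefore either pay order $K\epsilon^{-3}$ or give up order $\epsilon T$.

## 7 Conclusion and Future Work

The optimal dynamic allocation can be learned when both the reward curves and the delayed impacts are unknown, and the minimax rate is $K^{1/4}T^{3/4}$ up to logarithms. Our guarantee is statistical: we do not claim that finding unresolved windows or solving the final planning problem takes polynomial time. We also do not know the optimal lower-order dependence on $m$. Our hard instances use six unknown parameters and non-monotone curves. The exact rates for a single unknown discount factor, and for monotone curves, are not settled here.

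## A Proof of Lemma 4.1

For $y\ne\zeta$, define
$$A_\zeta(y)=\int_\epsilon^1r(\zeta+\lambda(y-\zeta))\frac{d\lambda}{\lambda}=\int_{\epsilon(y-\zeta)}^{y-\zeta}r(\zeta+v)\frac{dv}{v}.$$
The second form shows that
$$A_\zeta'(y)=\frac{r(y)-r(\zeta+\epsilon(y-\zeta))}{y-\zeta}.$$
Let $y$ lie in the middle third between $c$ and $c'$. By (3) and the Lipschitz property,
$$\operatorname{sign}(c'-c)\,\big(A_c'(y)+A_{c'}'(y)\big)\ge\frac{\hat r(y)-\hat r(c)-5\epsilon}{|y-c|}+\frac{\hat r(c')-\hat r(y)-5\epsilon}{|y-c'|}.$$
The differences $\hat r(y)-\hat r(c)$ and $\hat r(c')-\hat r(y)$ are nonnegative and sum to $D$. Both denominators lie in $[\ell/3,2\ell/3]$. The right side is therefore at least
$$\frac{3D}{2\ell}-\frac{30\epsilon}{\ell}\ge\frac D\ell.$$
Finally, $\Psi(z)=(A_c+A_{c'})(y(z))/(2\ln(1/\epsilon))$. The claim follows from $y'(z)=\ell/(3|J|)$ and $\ln(1/\epsilon)\le L$. ∎

## B Proofs of Lemma 5.1 and Theorem 5.2

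Fix an arm $k$. Call a run *correct* if its initial set contains $F$. The bounds on the number of rounds below hold for both runs and all outcomes. The accuracy claims concern the correct run on the good event.

**Step 1: Estimating the response.** Let $h$ be unresolved, and write $J=J(h)$ and $D=D(h)$. Put
$$\eta=\frac{\kappa D}{24L}\ge\frac{2\kappa\epsilon}{L}.$$
For any window $g$, we estimate $\Psi(F(g))$ to accuracy $\eta$ by averaging importance-weighted rewards of independent probes.

*In the low run*, play $\Pi(g)^q$ with $q=\kappa\epsilon/(L\tau)$. Here $q\le1$ because $\tau\ge\epsilon$. The activation probability is at least $q$. By (A2), the bias is at most $\tau q\le\eta/2$. Use (2) with accuracy $\eta/2$, and note that
$$q\eta^2=\Omega\big(\kappa^3\epsilon^3/(\tau L^3)\big).$$

*In the high run*, play $\Pi(g)$ itself. By (A2), $\min J\ge\tau h_{0,k}$. The probe puts weight $1-\Lambda\mu\ge2/3$ on steady windows with levels in $J$. Its activation probability is therefore at least $q=\frac23\tau h_{0,k}$. Use (2) with accuracy $\eta$. Since $h$ is unresolved, $h_{0,k}D^2\ge\epsilon^2/K$. Together with $\tau^2=K\epsilon$, this gives
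$$q\eta^2=\Omega\big(\kappa^2\epsilon^3/(\tau L^2)\big).$$

In either run, one estimate uses $O(L^4\tau d^{3/2}\epsilon^{-3})$ probes of $m$ rounds each.

**Step 2: Bisection.** Assume $c<c'$; otherwise reverse the comparisons. Estimate the response for $g=h$ once. Start from the interval $J$, and repeat the following $\lceil\log_2(1/\kappa)\rceil$ times. Let $v$ be the midpoint of the current interval, and estimate the response for $g=\sigma(v)$. Keep the right half if this estimate is at most the estimate for $h$, and otherwise keep the left half. Return the midpoint $\hat z$ of the final interval. This uses $O(L)$ estimates.

Suppose $F\in V$, so that $z=F(h)\in J$. If we keep the right half, then $\Psi(v)-\Psi(z)\le2\eta$. Lemma 4.1 then gives
$$v-z\le\frac{12\eta L|J|}{D}=\frac{\kappa|J|}2.$$
The left half is symmetric. Hence $z$ always stays within $\kappa|J|/2$ of the current interval. The final interval has length at most $\kappa|J|$, so $|\hat z-z|\le\kappa|J|$. By induction, the correct run never removes $F$.

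**Step 3: Counting the bisections.** Under (3), an unresolved window has $|J(h)|\ge D(h)-4\epsilon\ge56\epsilon$. If a run ever selects a window with $|J(h)|<56\epsilon$, we stop that run. This does not happen on the good event.

Group the iterations by the power of two $\rho$ for which $\rho<|J(h)|\le2\rho$. There are at most $\log_2(1/\epsilon)$ groups, and each has $\rho\ge1/T$.

Suppose that a group contains at least $d+1$ iterations, and consider any of its first $d+1$. Two functions still in $V$ differ by more than $\rho$ on the selected window. Both survived the earlier iterations of the group, so they differ by at most $4\kappa\rho$ on each of those windows. The sum of these squared differences is at most $16d\kappa^2\rho^2=\rho^2$. Thus each of the $d+1$ windows is $\rho$-independent of its predecessors, which contradicts the definition of $d$.

A run therefore has $O(dL)$ iterations and takes $O(L^6M\tau\epsilon^{-3})$ rounds.

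**Step 4: Choosing between the runs.** For a function $H$ on windows, let
$$\|H\|=\sup_h\frac{|H(h)|}{h_{0,k}+1/K}.$$
When the correct run stops, $F$ and $\hat F$ both lie in $V$, and no window is unresolved. The error of its model at $h$ is at most
$$h_{0,k}(D(h)+2\epsilon)\le62\epsilon h_{0,k}+\epsilon/K.$$
This model is thus within $62\epsilon$ of $G$ in norm.

If there are two models, choose a window $h$ that attains the norm of their difference to within $\epsilon$. Play it repeatedly and average $Y/(h_{0,k}+1/K)\in[0,K]$, using (2) with $q=1/K$ and accuracy $\epsilon$. Retain the model whose value at $h$, divided by $h_{0,k}+1/K$, is closer to the average. Since $K\epsilon=\tau^2\le\tau$, this takes $O(mL\tau\epsilon^{-3})$ rounds.

The normalized value of the correct model is within $63\epsilon$ of the average. If the other model is retained, the same holds for it, so the two models are within $127\epsilon$ in norm. In all cases, $\|\hat G_k-G_k\|\le189\epsilon$.

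Since $\sum_k(h_{0,k}+1/K)=2$, we obtain $|\hat U-U|\le400\epsilon$ on every window. Adding the cost of the steady stage proves Lemma 5.1. ∎

**Wrapping up: Proof of Theorem 5.2.** Fix a comparison sequence. After exploration, the planner could follow the remaining actions of this sequence. Doing so would reproduce its windows in all but $m$ of the remaining rounds. On the good event, the loss after exploration is therefore at most $m+1+800\epsilon T$. Each exploration round costs at most one, and the bad event contributes at most $2/T$. Thus
$$\mathrm{Reg}(T)=O\big(L^6K\epsilon^{-3}(1+M\tau)+\epsilon T\big).$$
This also holds if the horizon ends during exploration.

For the first bound, use $\tau\le\sqrt{K\epsilon}$ and take
$$\epsilon=\max\big\{(K/T)^{1/4},\ (MK^{3/2}/T)^{2/7}\big\}.$$
For the second, use $\tau\le1$ and take $\epsilon=(MK/T)^{1/4}$. Choose the smaller of these two values. If it exceeds $1/3$, the theorem follows from $\mathrm{Reg}(T)\le T$. Otherwise $d\le T$ and $\epsilon\ge1/T$, and rounding $\epsilon$ up to the reciprocal of an integer changes only constants. ∎

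## C Proof of Theorem 6.1

Throughout, $C$ denotes an absolute constant that may change between occurrences, and $0<\epsilon\le1/24$.

**Step 1: An arm with a curved set of optimal schedules.** On $[0,1]$, define
$$\psi(a)=\ln\max\{1,2a\},\qquad\phi(a)=a(1-\psi(a)).$$
The function $\phi$ is 1-Lipschitz with values in $[0,1/2]$. In every instance, arm 1 has impact $f_1(t)=p_1(t-6)$ and curve $r_1=\frac12+\phi$. Define
$$Q(a,b)=1+\psi(b)^2-\psi(a)^2-\frac8e\,b\,\phi(a).$$

**Lemma C.1.** *For $a,b\in[0,1]$, we have $\frac1{40}(1-4ab/e)_+^2\le Q(a,b)\le2$. If $ab=e/4$, then $Q(a,b)=0$.*

*Proof.* The upper bound is immediate. Put
$$A=1-\psi(a)\in[0.3,1],\qquad S=\psi(b)-A\in[-1,1-A],\qquad\xi=4ab/e.$$
Since $2a\le e^{\psi(a)}$ and $2b\le e^{\psi(b)}$, we have $\xi\le e^S$. Expanding the definition gives
$$Q=S^2+2A(1+S-\xi)=\big[S^2-2A(e^S-1-S)\big]+2A(e^S-\xi).$$

If $S\ge0$, then $2A(e^S-1-S)\le Ae^SS^2\le Ae^{1-A}S^2\le S^2$. The bracket is then nonnegative.

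If $S<0$, the alternating Taylor series gives $2(e^S-1-S)\le S^2(1-|S|/4)$. Either $|S|\ge0.2$, or $A=\psi(b)+|S|\le0.9$. In both cases the bracket is at least $S^2/20$.

Writing $S_-=\max\{0,-S\}$, we have shown that $Q\ge S_-^2/20+0.6(e^S-\xi)$. Also $(1-\xi)_+\le S_-+\min\{1,e^S-\xi\}$. Hence
$$(1-\xi)_+^2\le2S_-^2+2(e^S-\xi)\le40Q.$$

Finally, if $ab=e/4$, then $a,b>1/2$. So $S=0$, $\xi=1$ and $Q=0$. ∎

For an action sequence, write $Q_t=Q(p_1(t-6),p_1(t))$ and $Z(n)=\sum_{t=1}^nQ_t$.

**Step 2: Hiding a bump.** Let $\beta=\sqrt e/2$ and $\mathcal C=[0.45,0.55]^6$. In the *null instance*, arms $2,\dots,K$ have the constant curve $1/2$. For $k\ge2$ and $u=(u_0,\dots,u_5)\in\mathcal C$, instance $(k,u)$ changes only arm $k$, to
$$f_k(t)=\frac16\sum_{i=0}^5\big(u_i\,p_k(t-i)+(1-u_i)\,p_k(t-i-6)\big),$$
$$r_k(z)=\frac12+\big(\epsilon-|z-\theta(u)|\big)_+,\qquad\theta(u)=1-\frac\beta3\sum_{i=0}^5\sqrt{u_i(1-u_i)}.$$
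Note that $\theta(u)\ge1-\beta>1/6$. Call round $t$ a *hit* if $|f_k(t)-\theta(u)|<\epsilon$. Let $N_{k,u}(n)$ be the number of hits up to round $n$. It is a function of the actions, so it is also defined under the null instance.

The terms $\psi^2$ in $Z(T)$ telescope, and $\frac e8\cdot6\ln^22<1$. In instance $(k,u)$, the value of any sequence is therefore within $1$ of
$$\Big(\frac12+\frac e8\Big)T-\frac e8Z(T)+\sum_{t=1}^Tp_k(t)\big(\epsilon-|f_k(t)-\theta(u)|\big)_+.$$

Consider the following sequence of period 12. For $t$ divisible by 12 and $0\le i\le5$, set
$$p_1(t-i)=\beta\sqrt{\frac{1-u_i}{u_i}},\qquad p_1(t-i-6)=\beta\sqrt{\frac{u_i}{1-u_i}},$$
and always give the remaining mass to arm $k$. These values are at most $\beta\sqrt{11/9}<11/12$. Values six rounds apart have product $e/4$, so $Q_t=0$ for $t>6$ and $Z(T)\le12$. In every twelfth round, $f_k(t)=\theta(u)$ and $p_k(t)\ge1/12$.

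Let $R$ be the optimal value minus the value of the sequence that the learner plays. Then $R\ge0$ always. Comparison with the periodic sequence gives
$$R\ge\frac{\epsilon T}{144}+\frac{Z(T)}3-\epsilon N_{k,u}(T)-8.\tag{4}$$

**Step 3: Hits are expensive.** Draw $k$ uniformly from $\{2,\dots,K\}$ and, independently, $u$ uniformly from $\mathcal C$.

**Lemma C.2.** *For every fixed action sequence and every round $t$,*
$$\Pr_{k,u}(t\text{ is a hit})\le\frac{C\epsilon}K\Big(\epsilon^2+\sum_{i=0}^5Q_{t-i}\Big).$$

*Proof.* A hit requires $f_k(t)>1/8$. Each weight is below $1/10$, so it requires $\sum_{s=0}^{11}p_k(t-s)>1$. At most 12 arms satisfy this condition, which does not involve $u$. It thus suffices to fix $k$ and bound the volume of the set of $u$ that give a hit.

Let $\Gamma(u)=f_k(t)-\theta(u)$. The first term is affine in $u$, and the second derivative of $\sqrt{x(1-x)}$ is at most $-2$. Hence $\nabla^2\Gamma\preceq-\frac12I$.

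Put $a_i=p_1(t-i-6)$ and $b_i=p_1(t-i)$. By $p_k\le1-p_1$ and the AM–GM inequality,
$$\Gamma(u)\le\frac16\sum_i2\sqrt{u_i(1-u_i)}\,\big(\beta-\sqrt{a_ib_i}\big)\le\frac16\sum_i\Big(1-\frac{4a_ib_i}e\Big)_+=:\delta.$$
By Lemma C.1 and convexity, $\delta^2\le7\sum_iQ_{t-i}$.

Let $u^*$ maximize $\Gamma$ on $\mathcal C$, and put $H=\Gamma(u^*)\le\delta$. Write $E_s=\{u\in\mathcal C:\Gamma(u)\ge s\}$. Every $u$ that gives a hit lies in $E_{-\epsilon}\setminus E_\epsilon$. Strong concavity gives $\Gamma(u)\le H-\|u-u^*\|_2^2/4$ on $\mathcal C$. Since the dimension is six,
$$\operatorname{vol}(E_{-\epsilon})\le C(H+\epsilon)_+^3.$$
If $H\le\epsilon$, this is at most $C\epsilon^3$.

Otherwise, let $\lambda=(H-\epsilon)/(H+\epsilon)$. By concavity, $u^*+\lambda(E_{-\epsilon}-u^*)\subseteq E_\epsilon$. Therefore
$$\operatorname{vol}(E_{-\epsilon}\setminus E_\epsilon)\le(1-\lambda^6)\operatorname{vol}(E_{-\epsilon})\le\frac{12\epsilon}{H+\epsilon}\cdot C(H+\epsilon)^3.$$
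In both cases the volume is at most $C\epsilon(\epsilon^2+\delta^2)$. ∎

**Wrapping up.** Take $\epsilon=c_2(K/T)^{1/4}$, where $c_2\le1/24$ is a small absolute constant. For $T_0$ large, $\epsilon T\ge1$.

Let $\nu$ be the first round in which $Z$ exceeds $6\epsilon T$, or $T$ if there is none. This stopping time depends only on the actions, and $Z(\nu)\le6\epsilon T+2$. Sum Lemma C.2 over $t\le\nu$, bounding the terms $Q_s$ with $s\le0$ by 2. For every action sequence, we get
$$\operatorname*{avg}_{k,u}N_{k,u}(\nu)\le C\epsilon^2T/K.\tag{5}$$

Let $\mathbb P_0$ and $\mathbb P_{k,u}$ be the laws of the history up to round $\nu$, when an independent Bernoulli reward from every arm is revealed in each round. The reward distributions differ only for arm $k$ and only at hits. Also $\mathrm{KL}(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+x))\le4x^2$ for $0\le x\le1/4$. The chain rule gives
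$$\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_{k,u})\le4\epsilon^2\,\mathbb E_0N_{k,u}(\nu).$$
By (5) and the inequalities of Markov, Pinsker and Jensen,
$$\operatorname*{avg}_{k,u}\ \mathbb P_{k,u}\Big(N_{k,u}(\nu)>\frac T{288}\Big)\le\frac{C\epsilon^2}K+\sqrt{\frac{C\epsilon^4T}K}\le\frac12,$$
provided that $c_2$ is small enough.

Suppose that $N_{k,u}(\nu)\le T/288$. If $\nu=T$, then (4) gives $R\ge\epsilon T/288-8$. If $\nu<T$, then $Z(T)>6\epsilon T$, and (4) gives $R\ge\epsilon T-8$ even if every round is a hit.

Since $R\ge0$ always, the regret averaged over instances is at least $\frac12(\epsilon T/288-8)$. For $T\ge T_0$, this is at least $c_1K^{1/4}T^{3/4}$. ∎

## D Proofs of the Comparison Results

**Proof of Proposition 3.2.** We use optimism with doubling episodes, as in [17, 9, 7]. For each arm, split $[0,1]$ into $1/\epsilon$ equal cells. Assign each observed reward to the cell that contains the known impact. A cell with $n\ge1$ observations has the index
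$$\min\big\{1,\ \text{empirical mean}+\epsilon+\sqrt{2L/n}\big\},$$
and an empty cell has index 1. By Azuma's inequality and a union bound, with probability $1-O(T^{-2})$ every index always exceeds the curve on its cell by an amount in $[0,\,2\epsilon+2\sqrt{2L/\max\{1,n\}}]$.

At the start of an episode, plan all remaining rounds optimally, to within 1, with the indices in place of the curves. End the episode when some count doubles or first becomes positive. There are $O(KL/\epsilon)$ episodes.

Over the rounds of an episode, the plan's optimistic value is at least the comparison sequence's true value minus $2m+1$. Otherwise, substituting the comparison actions on those rounds would improve the plan by more than 1.

It remains to sum the index errors, weighted by $p_k(t)$. In expectation, we may replace these weights by the activation indicators. Counts at most double within an episode, so a cell with $n$ observations in total contributes $O(\epsilon n+\sqrt{Ln})$. The expected number of observations is $T$. By Cauchy–Schwarz,
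$$\mathrm{Reg}(T)=O\big(mKL/\epsilon+\epsilon T+\sqrt{LKT/\epsilon}\big).$$
Take $1/\epsilon=\lceil(T/K)^{1/3}\rceil$. ∎

**Proof of Proposition 3.3.** Draw $S$ uniformly from the subsets of $\{0,\dots,m-1\}$ that have size $m/2$ and contain $0$. There are $\binom{m-1}{m/2-1}\ge2^{m/2-1}\ge2T$ such sets. Put $W=m^2+m/2$ and
$$w_{1,s}=\frac{m+\mathbf 1\{s\in S\}}W,\qquad r_1(z)=\Big(\frac1W-\Big|z-\frac{m(m+1)}{2W}\Big|\Big)_+,\qquad r_2=0.$$
Start from a history in which arm 2 was always played. Let $X$ be the set of lags at which arm 1 was played. Then $Wf_1(t)=m|X|+|X\cap S|$. This integer equals $m\cdot\frac m2+\frac m2$ only when $X=S$, so all rewards are zero until $X=S$.

On all-zero feedback, the learner produces at most $T$ sets $X$, independently of $S$. With probability at least $1/2$, it therefore earns nothing. Repeating the pattern $S$ earns at least $\lfloor T/m\rfloor/W$. The regret averaged over $S$ is thus at least $\lfloor T/m\rfloor/(2W)=\Omega(T/m^3)$. ∎
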